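# Too Small to Defend: The Model Size Needed to Resist Edge-Case Backdoors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experiments on federated learning suggest that small models are harder to backdoor. We ask how large a model must be before it can be defended at all. For two Gaussian classes in $d$ dimensions, where a linear classifier is optimal in the absence of attack, we determine the answer up to logarithmic factors. Resisting $f$ attackers takes $\tilde\Theta(fd)$ bits, and certified resistance takes $\tilde\Theta(f^2d)$ bits when $d$ is large. The lower bounds hold for every training protocol and every architecture. Below the first threshold, correctly labeled data with exactly the honest distribution reverses an accurate model's predictions on a rare group. One-hidden-layer ReLU networks attain both bounds.

## 1 Introduction

In federated learning (FL), a few clients can implant a backdoor in the shared model [2]. Wang et al. [1] showed that this is especially effective against *edge cases*, which are natural inputs from rare parts of the population. They also varied the width of their networks. Narrow networks were harder to attack, and they suggested that low capacity might offer protection at some cost in accuracy. Later work has also linked capacity to vulnerability [3, 4, 5].

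Such comparisons usually hold the training rule fixed. Defenses with guarantees point the other way, since they deploy ensembles many times larger than the model they protect [6, 7]. That cost matters in FL, where the model has to fit on a device. Could a better aggregation rule, or distillation of the ensemble, remove it?

**Our contributions.** We show that the cost is unavoidable, even for linear classification of two Gaussian classes in $\mathbb R^d$. There are $K$ clients, whose pooled data is a constant multiple of what learning requires, and $f\lesssim\sqrt{K/\log K}$ attackers.

**Theorem 1** (informal). *If a protocol outputs an accurate model of $o(fd)$ bits, then $f$ random clients can make it misclassify an edge-case group without changing the distribution of the training data.*

**Theorem 2** (informal). *In high dimension, the certified accuracy of a model of $o(f^2d)$ bits is at most its clean error rate plus $o(1)$.*

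**Theorem 3** (informal). *A randomized protocol resists all attacks with a ReLU network of width $\tilde O(f)$. A deterministic protocol is certifiably robust with width $\tilde O(f^2)$. Both nearly match the best clean accuracy.*

**The implication of a size threshold.** Our lower bounds concern the deployed model and allow the server to inspect all raw data. No filtering rule can therefore replace capacity. Pruning, quantizing or distilling a robust model below the threshold destroys its robustness, even when clean accuracy is preserved. The extra bits also have a privacy cost: a robust model must retain $\Omega(fd)$ nats about the clients' particular samples, beyond what it knows about their distribution.

**Related work.** Known limits on targeted poisoning mostly relate the attack budget to sample complexity or VC dimension [8, 9]. The negative results of [3, 4, 11] concern particular aggregators or classes of learners. Iverson et al. [10] bound from below how far corruptions can move any accurate Gaussian mean estimator. Like them, we imitate a global shift by a larger shift of a random subset. Their bound concerns the Euclidean motion of one vector, and does not constrain the size of a general classifier. The law of robustness of Bubeck and Sellke [12] does bound model size, but for test-time perturbations. We know of no earlier lower bound on the size of an arbitrary classifier that grows with the poisoning budget.

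Our certified defense is a clipped version of partition aggregation [6, 7]. Theorem 2 shows that its size is nearly optimal, and our randomized defense improves on it by a factor of about $f$.

Several of our tools are borrowed. The data model is that of Schmidt et al. [15]. Deriving memorization bounds from strong data processing follows [13, 14]. Lemma 1 is a measure decomposition in the spirit of Eldan [17], obtained from Lindsay's optimality condition for mixture likelihoods [16]. Subsampling a hierarchy at different rates comes from multilevel Monte Carlo [18] and streaming algorithms [19].

## 2 Edge-case backdoors against models of bounded size

Fix $1\le s\le d$ and draw $\theta\sim N(0,\frac sd I_d)$. An example from $P_\theta$ has a uniform label $y\in\{\pm1\}$ and input $x=y(\theta+g)$. Throughout, $g$ denotes an independent standard Gaussian vector. Each of $K\ge2$ clients holds a dataset $\mathcal D_i$ of $n$ independent examples. Put
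$$Z_i=\frac1{\sqrt n}\sum_{(x,y)\in\mathcal D_i}yx,\qquad \Gamma=\frac{s^2nK}{d},\qquad \tau=\frac{s\sqrt n}{d}=\sqrt{\frac{\Gamma}{Kd}}.$$
We assume $\Gamma\ge1$. Federated averaging of the local models $Z_i$ predicts $\operatorname{sign}\langle\sum_iZ_i,x\rangle$. This rule is Bayes optimal, and its accuracy $\mathrm{Acc}^*$ is at least $1-4/s-4/\Gamma$ (Appendix A.1).

**Definition 1.** A *protocol of size $B$* maps $(\mathcal D_1,\dots,\mathcal D_K)$ and an independent random seed to a string $M\in\{0,1\}^B$. The string names a classifier $h_M:\mathbb R^d\to\{\pm1\}$ from an arbitrary fixed family. The *clean accuracy* $\mathrm{Acc}$ is $\Pr[h_M(x)=y]$ for a fresh example.

The *certified accuracy* $\mathrm{Cert}_f$ is the probability that this prediction is correct after every replacement of at most $f$ datasets, with the seed held fixed. Both probabilities include the draws of $\theta$, the data and the seed.

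This covers any number of rounds, any aggregation rule, and any computation at prediction time. A network with $P$ weights of $b$ bits each has size $Pb$.

**Definition 2.** For $0<\eta\le1$ and $u\in\mathbb R^d$, the *group with feature $u$* consists of examples
$$x=y\big(\theta+\eta u+\sqrt{1-\eta^2}\,g\big).$$
A *random group* has $u\sim N(0,I_d)$.

The population $P_\theta$ is exactly the mixture of these groups. Over 99% of a group lies in the set where $\langle yx-\theta,u/\|u\|\rangle\ge\eta\|u\|-3$. This set has population mass $\Phi(3-\eta\|u\|)$, where $\Phi$ is the normal distribution function. So a typical group is an edge case when $\eta^2d$ is large. At $\eta=1$ it is one natural input per label.

We use one attack and two defenses.

**(a) Black-box attack.** The attackers form a uniformly random set $S$ of $f<K$ clients. They know $\theta$ and $u$, but not the other clients' data or the protocol. Assume $\eta^2d\ge4\Gamma K/f$, so that $\rho=2\tau K/(\eta\sqrt f)\le1$. They draw $\tilde u=\rho u+\sqrt{1-\rho^2}\,g$. Let $g_1,\dots,g_{fn}$ be the noise vectors of their examples, with mean $\bar g$. They replace each $g_j$ by
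$$g_j-\bar g-\tilde u/\sqrt{fn},$$
keep the labels, and follow the protocol.

**(b) Partition defense.** Each client sends $Z_i$. The server truncates its entries to $[-L,L]$ and rounds them to multiples of $1/L$. It places the messages at the leaves of a complete binary tree with $2^J<2K$ leaves, padding with zeros. For a node $A$, let
$$a_A(x)=d^{-1/2}\sum_{i\in A}\langle Z_i,x\rangle.$$
Let $\psi_j$ clip a real number to $[-\lambda2^{j/2},\lambda2^{j/2}]$. The classifier is the sign of $\sum_A\psi_j(a_A(x))$, summed over the nodes at one height $j$.

**(c) Sampled-tree defense.** For a node $A$ at height $j\ge1$ with children $A',A''$, define
$$\xi_A=\psi_{j-1}(a_{A'})+\psi_{j-1}(a_{A''})-\psi_j(a_A).$$
After receiving the messages, the server keeps each such node independently with probability $\pi_j=\min\{1,k2^{j-J}\}$. The classifier is the sign of
$$F=\psi_J(a_{\rm root})+\sum_{A\text{ kept}}\xi_A/\pi_{\operatorname{height}(A)}.$$

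Each clipping function is a difference of two ReLUs plus a constant, so both defenses output networks with one hidden layer. Their parameters are chosen in Appendix A.4.

## 3 Small models cannot be defended, and larger ones can

We sketch each argument here. Full proofs are in the appendix.

**Theorem 1** (robustness needs $fd$ bits). *Let $\eta^2d\ge4\Gamma K/f$, and aim attack (a) at a random group. Given $\theta$ and $S$, the datasets have exactly their clean joint distribution. For every protocol of size $B$, a fresh example from the group satisfies*
$$\Pr[h_M(x)\ne y]\ \ge\ \mathrm{Acc}-\sqrt{\frac{2\Gamma B}{fd}}.$$
*The same holds with $B$ replaced by $I(M;\mathcal D_1,\dots,\mathcal D_K\mid\theta)$, measured in nats.*

*Proof sketch.* Relative to the average update, a member of the group looks exactly like an example of the opposite class. The only other evidence is its correlation with the difference between the attackers' mean and the overall mean. The model does not know $S$, so it must spread its bits over $K-1$ independent directions of this kind.

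For example, a small model that is 99% accurate keeps that accuracy under attack, while erring on nearly 99% of the targeted group.

**Theorem 2** (certification needs $f^2d$ bits). *There is an absolute constant $C$ such that, for $1\le f\le\sqrt K$, every protocol of size $B$ satisfies*
$$\mathrm{Cert}_f\ \le\ 1-\mathrm{Acc}+C\,\Gamma\left(\frac{B+K^3}{f^2d}\right)^{1/6}+2\sqrt{\frac{\Gamma f}{K}}.$$

*Proof sketch.* The attackers are drawn from the clients about whom the model remembers least. Hiding their identities then gains a second factor of $f$. The difficulty is that poisoning can change which clients the model remembers. We therefore generate the poisoned data first, and obtain the clean data by a resampling that is conditioned on this set of clients.

**Theorem 3** (matching defenses). *Fix $\Gamma$ and $\varepsilon\in(0,1)$, on which all constants may depend, and let $1\le f\le c\sqrt{K/\log K}$.*

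1. *Defense (c), with width $O(f\log^3K)$, has accuracy at least $\mathrm{Acc}^*-\varepsilon$. This holds even if the adversary sees $\theta$, all data and the test example, chooses the $f$ clients, and sends arbitrary messages.*
2. *Defense (b), with width $O(f^2\log K)$, has $\mathrm{Cert}_f\ge\mathrm{Acc}^*-\varepsilon$.*

*Each neuron is described by $O(d\log(Kd))$ bits.*

*Proof sketch.* Clipping every client's score is robust, but requires storing $K$ vectors. That sum telescopes into the corrections $\xi_A$. A correction vanishes unless its node contains an attacker, so a small sample estimates their total accurately.

**Corollary.** *Fix $\Gamma\ge80$, and let $s\ge80$ and $1\le f\le c\sqrt{K/\log K}$, with constants depending on $\Gamma$. If $d\ge4\Gamma K/f$, the least size achieving accuracy $2/3$ against every targeted attack by $f$ clients is $\tilde\Theta(fd)$. If $d\ge CK^3/f^2$, the least size achieving $\mathrm{Cert}_f\ge2/3$ is $\tilde\Theta(f^2d)$.*

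*Proof.* Either requirement implies $\mathrm{Acc}\ge2/3$. Theorem 1 with $\eta=1$ then gives $B\ge fd/(18\Gamma)$ in the first case. Theorem 2 gives $B+K^3=\Omega(f^2d)$ in the second. Since $\mathrm{Acc}^*\ge0.9$, Theorem 3 gives the upper bounds. ∎

## 4 Conclusion

Protection against edge-case backdoors has a minimum cost in model size. In the Gaussian task, that cost is linear in the number of attackers when the server can use fresh randomness, and quadratic when the prediction must be certified. This is consistent with the experiments in [1]: extra capacity can help an attacker against a fixed training rule and still be necessary for every successful defense.

Our results are theoretical and concern one data model. They assume that the server has no trusted data and does not know the target during training. We have not determined the logarithmic factors, or whether the $K^3$ term in Theorem 2 can be removed.

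## A Proofs

### A.1 Preliminaries

We write $D(X\|Y)$ for the relative entropy between the laws of $X$ and $Y$, in nats. We use Pinsker's inequality $\mathrm{TV}\le\sqrt{D/2}$ and three published facts.

* **(F1) Gaussian entropy contraction** [20, Ch. 5]. For $|\kappa|\le1$ and $W$ independent of $g$, we have $D(\kappa W+\sqrt{1-\kappa^2}\,g\,\|\,g)\le\kappa^2D(W\|g)$.
* **(F2) Geometric Brascamp–Lieb inequality** [21, 22]. If orthogonal projections $P_j$ and weights $c_j\ge0$ satisfy $\sum_jc_jP_j=I$, then $\sum_jc_jD(P_jW\|P_jg)\le D(W\|g)$.
* **(F3) Gaussian matrices** [23]. A standard Gaussian $K\times d$ matrix $G$ with $K\le d$ satisfies $\mathbb E\|G\|_{\rm op}\le2\sqrt d$ and $\Pr[\|G\|_{\rm op}>3\sqrt d]\le e^{-d/2}$.

Let $Z$ be the $K\times d$ matrix with rows $Z_i$. The dataset $\mathcal D_i$ is determined by $Z_i$ and its *residuals*, namely the labels and the deviations of the vectors $yx$ from their local mean. The residuals are independent of $\theta$, $Z$ and the test example. We absorb them into the seed, so that $M$ is a function of $Z$ and the seed.

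The columns of $Z$ are independent $N(0,\Sigma)$ vectors, where $\Sigma=I+\gamma\mathbf 1\mathbf 1^\top$ and $\gamma=ns/d$. Put $V=\Sigma^{-1}Z$, so that $V^\top\mathbf 1=Z^\top\mathbf 1/(1+\gamma K)$.

Let $x_\pm$ be a fresh input with label $\pm1$. Each of its coordinates has covariance $\pm\tau\mathbf 1$ with the corresponding column of $Z$. Gaussian conditioning gives
$$x_\pm=\pm\tau V^\top\mathbf 1+\sigma g,\qquad \sigma^2=1+\frac sd-\tau^2\mathbf 1^\top\Sigma^{-1}\mathbf 1\ge1,\tag{1}$$
with $g$ independent of $Z$. In particular, federated averaging is Bayes optimal.

The score $\langle Z^\top\mathbf 1,x_+\rangle$ is a sum of $d$ independent products of Gaussian pairs. Their correlation $\varrho$ satisfies $d\varrho^2=\Gamma/((1+\Gamma/s)(1+s/d))$. Chebyshev's inequality bounds the error by $2/(d\varrho^2)\le4/\Gamma+4/s$.

In both lower bounds we treat the label $+1$. Negating $x$ gives the other label, and averaging the two inequalities gives the theorem.

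### A.2 Proof of Theorem 1

The vectors $g_j-\bar g$ are independent of $\bar g$. The attack replaces $\bar g$ by an independent vector with the same law, which proves the first claim. It leaves the residuals unchanged and independent of $(\theta,S,Z,x)$.

Fix $S$, and let $x$ be a group member with label $+1$. The pairs consisting of a column of $Z$ and the corresponding coordinate of $x$ are independent and Gaussian, with cross-covariance
$$\tau\Big(\mathbf 1-\frac{2K}f\mathbf 1_S\Big).$$
Its entries sum to $-\tau K$. Hence $(Z^\top\mathbf 1,x)$ has the law of $(Z^\top\mathbf 1,x_-)$, and
$$R=(x+\tau V^\top\mathbf 1)/\sigma$$
is standard Gaussian. Its cross-covariance with $Z$ is $-\kappa e_S$, where
$$e_S=\frac{\mathbf 1_S-(f/K)\mathbf 1}{\sqrt{f(1-f/K)}},\qquad \kappa^2=\frac{4\Gamma(K-f)}{fd\sigma^2}.$$
The unit vector $e_S$ is orthogonal to $\mathbf 1$, so $\Sigma e_S=e_S$. Therefore
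$$R=-\kappa Z^\top e_S+\sqrt{1-\kappa^2}\,g,$$
with $g$ independent of $Z$ and the seed. If $x_-$ is used in place of $x$, then $R$ is standard Gaussian and independent of $(Z,M)$, by (1).

Let $Z^\circ$ be $Z$ with its columns projected onto $\mathbf 1^\perp$. It is standard Gaussian on $\mathbf 1^\perp\otimes\mathbb R^d$ and independent of $Z^\top\mathbf 1$. Put $H=(M,Z^\top\mathbf 1)$. The law of $(Z,H)$ is the clean one for every $S$, and $(M,x)$ is a function of $(H,R)$. Applying (F1) conditionally on $H$ gives
$$D\big((M,x)\mid S\,\big\|\,(M,x_-)\big)\le\kappa^2\,\mathbb E_H\,D\big(Z^\top e_S\mid H\,\big\|\,g\big).$$

By symmetry, $(K-1)\,\mathbb E_S\,e_Se_S^\top$ is the identity on $\mathbf 1^\perp$. By (F2), the average of the right side over $S$ is at most
$$\frac{\kappa^2}{K-1}\,I(Z^\circ;H)\le\frac{4\Gamma}{fd}\,I(Z^\circ;M\mid Z^\top\mathbf 1).$$

The last mutual information is at most $B$. It is also at most $I(M;\mathcal D_1,\dots,\mathcal D_K\mid\theta)$, because $\theta$ is independent of $(Z^\circ,M)$ given $Z^\top\mathbf 1$. Pinsker's inequality now yields
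$$\Pr[h_M(x)=-1]\ge\Pr[h_M(x_-)=-1]-\sqrt{2\Gamma B/(fd)},$$
and likewise with the mutual information in place of $B$. ∎

### A.3 Proof of Theorem 2

**Lemma 1.** *Let $V$ take values in a compact convex set $\mathcal C\ni0$ of a Euclidean space, and let $t>0$. There is a jointly distributed $U\in\mathcal C$ with $I(U;V)\le\mathbb E\|V\|^2/(2t)$ such that, almost surely,*
$$\mathbb E\big[e^{\langle\Lambda,V-U\rangle}\mid U\big]\le e^{t\|\Lambda\|^2/2}\quad\text{for all }\Lambda.$$
*In particular, $\mathbb E[V\mid U]=U$.*

*Proof.* Let $\phi(v,u)=e^{-\|v-u\|^2/(2t)}$. For a probability measure $\pi$ on $\mathcal C$, put $p_\pi(v)=\int\phi(v,u)\,\pi(du)$. By weak compactness, some $\pi$ maximizes $\mathbb E\ln p_\pi(V)$. Differentiating toward the point mass at $w\in\mathcal C$ gives
$$Q(w):=\mathbb E\,[\phi(V,w)/p_\pi(V)]\le1.$$
This extends to every $w$, since projecting $w$ onto $\mathcal C$ cannot decrease $\phi(V,w)$. As $\int Q\,d\pi=1$, we have $Q=1$ almost everywhere under $\pi$.

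Given $V$, draw $U$ from $\phi(V,u)\,\pi(du)/p_\pi(V)$. Then $U\sim\pi$. Given $U=u$, the law of $V$ has density $\phi(\cdot,u)/p_\pi$ with respect to its original law. The claimed inequality is therefore exactly $Q(u+t\Lambda)\le1$. Finally, $\phi\le1$ and the optimality of $\pi$ give
$$I(U;V)=\mathbb E\ln\frac{\phi(V,U)}{p_\pi(V)}\le-\mathbb E\ln p_\pi(V)\le-\mathbb E\ln\phi(V,0)=\frac{\mathbb E\|V\|^2}{2t}.\qquad∎$$

**Lemma 2.** *If $Y$ is a bounded random vector and $Y'$ is an independent copy, then $D(Y+g\,\|\,g)\le\mathbb E_{Y'}\ln\mathbb E_Ye^{\langle Y,Y'\rangle}$.*

*Proof.* The left side equals $\mathbb E_{Y'}\mathbb E_g\ln\mathbb E_Y\,e^{\langle Y,Y'+g\rangle-\|Y\|^2/2}$. Move $\mathbb E_g$ inside the logarithm by Jensen's inequality. ∎

It suffices to prove the theorem for a fixed seed, so that $M=M(Z)$. Put $\Delta=(B+K^3)/(f^2d)$ and $\epsilon=\Delta^{1/3}$. We may assume $\epsilon\le1/2$, as otherwise the bound is trivial. Since $f^2\le K$, we have $K^2/d\le\Delta$, and in particular $d\ge K$. In this proof, $O(\cdot)$ hides absolute constants.

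Starting from $Z$ with its clean law, we construct an input $x$ and a matrix $\tilde Z$ that differs from $Z$ in at most $f$ rows, such that
$$\mathrm{TV}\big((M,x),(M,x_-)\big)=O(\Gamma\sqrt\epsilon),\tag{2}$$
$$\mathrm{TV}\big((\tilde Z,x),(Z,x_+)\big)\le O(\Gamma\sqrt\epsilon)+2\sqrt{\Gamma f/K}.\tag{3}$$
If the prediction $+1$ is certified at $(\tilde Z,x)$, then $h_{M(Z)}(x)=+1$. So the certified accuracy on label $+1$ is at most $\Pr[h_M(x_-)=+1]$ plus these two errors, which proves the theorem.

**Step 1: what the model remembers.** Let $\mathcal C$ be the set of $K\times d$ matrices with operator norm at most $3\sqrt d$. Since $\Sigma\succeq I$, (F3) gives $\Pr[V\notin\mathcal C]\le e^{-d/2}\le\Delta$. Let $M'=M$ if $V\in\mathcal C$, and let $M'$ be an extra symbol otherwise.

Conditionally on each ordinary value of $M'$, apply Lemma 1 with the Frobenius norm and $t=\epsilon d/K^2$. On the extra symbol, set $U=0$. As $\mathbb E\|V\|_F^2\le Kd$,
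$$I(V;M',U)\le B+1+K^3/(2\epsilon).$$

Unconditionally, $\mathbb Ee^{\langle\Lambda,V\rangle}\le e^{\|\Lambda\|_F^2/2}$. By the variational formula for relative entropy, any law with mean $u$ thus has divergence at least $\|u\|_F^2/2$ from the law of $V$. Applying this to the conditional laws given $(M',U)$ yields
$$\mathbb E\|U\|_F^2\le2B+2+K^3/\epsilon\le2\epsilon^2f^2d.\tag{4}$$

Let $T$ index the $K-\lfloor\epsilon K\rfloor$ shortest rows of $U$, with ties broken by index. Then $|T|\ge K/2$, and $\|U_i\|^2\le\|U\|_F^2/(\epsilon K)$ for $i\in T$.

Draw $i_1,\dots,i_f$ independently and uniformly from $T$. Let $N\in\mathbb Z^K$ count their occurrences, and let $S$ be its support. Define
$$q=\mathbf 1-\frac{2K}fN,\qquad x=\tau V^\top q+\sigma g.$$
Note that $\|q\|\le3K$.

**Step 2: proof of (2).** Condition on $(M',U)$ with $M'$ ordinary. Then $V$ and $q$ are independent. Since added noise cannot increase total variation, we may take $\sigma=1$ in this step. We make three comparisons.

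*First, replace $V$ by $U$.* For fixed $q$ with $\|q\|\le3K$, the vector $Y=\tau(V-U)^\top q$ satisfies
$$\|Y\|\le6\tau\sqrt d\,\|q\|,\qquad \mathbb Ee^{\langle Y,w\rangle}\le e^{t\tau^2\|q\|^2\|w\|^2/2}.$$
Lemma 2 gives $D(Y+g\|g)\le18\,t\tau^4\|q\|^4d=O(\Gamma^2\epsilon)$. So replacing $V$ by $U$ in $x$ costs $O(\Gamma\sqrt\epsilon)$ in total variation. The same holds for $x_-$, which corresponds to $q=-\mathbf 1$.

*Second, replace $q$ by its mean* $\bar q=\mathbf 1-(2K/|T|)\mathbf 1_T$. Let $\bar U$ be the mean of the rows in $T$, and put $b_i=-(2\tau K/f)(U_i-\bar U)$. Now take
$$Y=\tau U^\top(q-\bar q)=b_{i_1}+\dots+b_{i_f}.$$
For $i$ uniform in $T$, we have $\mathbb E_ib_i=0$ and
$$\|b_i\|^2\le r^2:=\frac{16\Gamma\|U\|_F^2}{\epsilon f^2d},\qquad \mathbb E_i\langle b_i,w\rangle^2\le\frac{4\tau^2K^2}{f^2}\cdot\frac{\|Uw\|^2}{|T|}\le\frac{72\Gamma}{f^2}\|w\|^2.$$

Suppose $r\le1$. Since $e^z\le1+z+z^2$ on $[-1,1]$, every $i\in T$ satisfies $\mathbb E_je^{\langle b_i,b_j\rangle}\le1+72\Gamma r^2/f^2$. Lemma 2 and Jensen's inequality give
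$$D(Y+g\|g)\le f\,\mathbb E_{Y'}\ln\mathbb E_ie^{\langle b_i,Y'\rangle}\le f\ln\mathbb E_i\big(\mathbb E_je^{\langle b_i,b_j\rangle}\big)^f\le72\Gamma r^2.$$
The cost in total variation is thus at most $6\sqrt\Gamma\,r$, and this bound is trivial when $r>1$. By (4), $\mathbb Er^2\le32\Gamma\epsilon$. The average cost is therefore $O(\Gamma\sqrt\epsilon)$.

*Third, replace $\bar q$ by $-\mathbf 1$.* We have $\|\bar q+\mathbf 1\|^2=4K(K-|T|)/|T|\le8\epsilon K$. The means of the two Gaussians differ by $\|\tau U^\top(\bar q+\mathbf 1)\|\le\sqrt{72\Gamma\epsilon}$.

Averaging over $(M',U)$ and adding $\Pr[V\notin\mathcal C]$ proves (2).

**Step 3: proof of (3).** Let $\mathcal F=(T,N,Z_{-S})$, where $Z_{-S}$ denotes the rows outside $S$. Draw $\tilde Z$ from the conditional law of $Z$ given $\mathcal F$, conditionally independently of everything else. Then $\tilde Z$ has the clean law and agrees with $Z$ outside $S$. Put $\tilde V=\Sigma^{-1}\tilde Z$ and $\beta=2\tau K/f$, and write
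$$x=\tau V^\top\mathbf 1+\zeta,\qquad \zeta=\sigma g-\beta V^\top N.$$

We first replace $V^\top\mathbf 1$ by $\tilde V^\top\mathbf 1$. Conditioning on everything except $g$ and using (F3), this changes the law of $(\tilde Z,x)$ by at most
$$\frac\tau2\,\mathbb E\,\frac{\|(Z-\tilde Z)^\top\mathbf 1_S\|}{1+\gamma K}\le\frac{\tau\sqrt f\;\mathbb E\|Z\|_{\rm op}}{1+\gamma K}\le2\sqrt{\frac{\Gamma f}K}.$$
Given $\mathcal F$, the vector $\zeta$ is independent of $\tilde Z$. By (1), it remains to show that its conditional law is, on average, close to that of $\sigma g$.

Fix a possible value $\nu$ of $N$, with support $S$. Under the unconditioned law of $Z$, the vector $V^\top\nu$ is $N(0,vI_d)$, where $v=\nu^\top\Sigma^{-1}\nu\le f^2$. It is independent of $Z_{-S}$, because its covariance with row $i$ is $\nu_iI_d$.

Apply data processing and the chain rule to the pair $(Z_{-S},V^\top\nu)$ for each value of $(T,N)$, and average. This gives
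$$\mathbb E\,D\big(V^\top N\mid\mathcal F\,\big\|\,\sqrt v\,g\big)\le I(Z;T,N)=I(Z;T)\le K.$$
The last two steps hold because $N$ is generated from $T$ alone, and $T$ takes at most $2^K$ values.

Now use (F1) with $\kappa^2=\beta^2v/(\sigma^2+\beta^2v)\le4\Gamma K/d$:
$$\mathbb E\,D\big(\zeta\mid\mathcal F\,\big\|\,\sqrt{\sigma^2+\beta^2v}\;g\big)\le4\Gamma K^2/d.$$
Finally, for each value of $v$,
$$D\big(\sqrt{\sigma^2+\beta^2v}\;g\,\big\|\,\sigma g\big)\le d(\beta^2v)^2/4\le4\Gamma^2K^2/d.$$
Since $K^2/d\le\Delta\le\epsilon$, Pinsker's inequality and the triangle inequality prove (3). ∎

### A.4 Proof of Theorem 3

Constants in this proof depend only on $\Gamma$ and $\varepsilon$. Consider first the clean, unrounded messages of all $K$ clients. Given $(\theta,x)$, a node containing $m$ clients has
$$a_A\sim N\big(m\mu,\ m\|x\|^2/d\big),\qquad \mu=\sqrt{n/d}\,\langle\theta,x\rangle.$$
Here $\mathbb E[K\mu^2]\le(Kn/d)(3s^2+s)\le4\Gamma$, and $\|x\|^2\sim(1+s/d)\chi^2_d$. Outside an event of arbitrarily small constant probability, $K\mu^2$ is bounded by a constant and $\|x\|^2/d$ lies between two positive constants.

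Apply Gaussian tail bounds to the fewer than $4K$ nodes, and Gaussian anticoncentration to the root. We obtain $1\le\lambda=O(\sqrt{\log K})$ and a constant $\delta\in(0,1)$ such that, with probability at least $1-\varepsilon/4$,
$$|a_A|\le(\lambda-1)2^{\operatorname{height}(A)/2}\ \text{ for all }A,\qquad |a_{\rm root}|\ge4\delta\sqrt K.$$

The entries of $Z$ have variance at most $1+\Gamma$. For a sufficiently large $L=\operatorname{poly}(Kd)$, truncation and rounding therefore change no $a_A$ by more than $\delta$, except with probability $\varepsilon/4$. So, with probability at least $1-\varepsilon/2$, the rounded clean scores are never clipped, $|a_{\rm root}|\ge3\delta\sqrt K$, and the sign of $a_{\rm root}$ is the prediction of federated averaging.

Fix such an outcome. From now on $a_A$ denotes the rounded clean score, and $a'_A$ the score after an arbitrary change of at most $f$ messages. Choose $c$ so that $2f\lambda\le\delta\sqrt K$. It suffices to approximate $a_{\rm root}$ within $2\delta\sqrt K$.

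**Partition defense.** Take the largest $j\ge0$ with $2f\lambda2^{j/2}\le\delta\sqrt K$. At most $f$ nodes at height $j$ are affected, so
$$\Big|\sum_A\psi_j(a'_A)-a_{\rm root}\Big|\le2f\lambda2^{j/2}\le\delta\sqrt K.$$
This holds for all attacks simultaneously. By the maximality of $j$, the number of nodes used is $2^{J-j}=O(f^2\lambda^2)$. This proves part 2.

**Sampled-tree defense.** Take expectations over the server's sampling alone. The corrections telescope, so
$$\mathbb EF=\sum_{\text{leaves }i}\psi_0(a'_i),\qquad |\mathbb EF-a_{\rm root}|\le2f\lambda\le\delta\sqrt K.$$
If $A$ contains no attacker, none of the three terms in $\xi_A$ is clipped, and $\xi_A=0$. At height $j$ there are thus at most $f$ nonzero corrections, each of magnitude at most $3\lambda2^{j/2}$. Hence
$$\operatorname{Var}F\le\sum_{j=1}^J9f\lambda^22^j\,\frac{1-\pi_j}{\pi_j}\le\frac{18f\lambda^2JK}{k}.$$
For a suitable $k=O(f\lambda^2J)$, Chebyshev's inequality gives $|F-\mathbb EF|\le\delta\sqrt K$ with probability at least $1-\varepsilon/4$.

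The expected number of kept nodes is at most $kJ$. If more than $4kJ/\varepsilon$ are kept, which has probability at most $\varepsilon/4$, the server outputs a constant classifier. The width is then always $O(kJ)=O(f\log^3K)$, and the total failure probability is at most $\varepsilon$. This proves part 1.

In both defenses, a neuron is specified by $O(\log K)$ bits giving its height and role, together with a sum of rounded messages. The $d$ entries of that sum are multiples of $1/L$ of magnitude $O(KL)$, so $O(d\log(Kd))$ bits suffice. ∎
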